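# Mamba with a Trained Gate Emulates Batch Gradient Descent in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba is a recurrent alternative to the Transformer in which a gate decides how much of the hidden state survives each token. For in-context linear regression, Jiang et al. (2025) proved that a trained Mamba layer performs a variant of online gradient descent. Their theorem freezes the gate at a hand-picked value and needs hidden dimension $\widetilde\Omega(d^2)$. We analyze the same layer with the gate trained. Our result allows every prompt length $N\ge2$, hidden dimension as small as $2d+1$, every initial gate bias, and sufficiently small initial gate weights. We prove that gradient descent removes both the forgetting and the input dependence of the gate. The layer converges to one step of *batch* gradient descent, with loss $\frac{d(d+1)}{2(N+d+1)}$. This is strictly below the frozen-gate limit and equals the optimum of one linear attention layer. The parameters diverge, and the excess loss decays as $t^{-2/3}$ with a constant that we compute exactly. When the gate learns more slowly than the projections, all guarantees are polynomial, and the online solution appears as a transient stage of training.

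## 1 Introduction

State-space models (SSMs) process a sequence through a hidden state of fixed size. In Mamba (Gu and Dao, 2024), the input projection, the output projection and the timestep all depend on the current token. The timestep acts as a gate: it sets how much of the token is written and how much of the past is erased.

In-context learning (ICL) is the ability to infer a task from examples in the prompt. Linear regression is the standard test case (Garg et al., 2022). A trained linear attention layer solves it by taking one gradient step on all the examples at once (Zhang et al., 2024).

Jiang et al. (2025) gave a training analysis of Mamba on this task. They showed that the hidden state becomes an exponential moving average of the vectors $y_ix_i$, which they interpret as online gradient descent, and that the loss is at most $3d(d+1)/(2N)$. However, they fix the gate weights at zero and the timestep at $(\ln2)/N$, so the forgetting in their solution is prescribed in advance. They suggest from symmetry and an experiment that trained gate weights would vanish, but do not prove it. This paper determines what the layer learns when the gate is trained too. Our contributions are as follows.

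- We prove convergence of discrete gradient descent on all six selection parameters, with Gaussian initial projections. The required hidden dimension falls from $\widetilde\Omega(d^2)$ to the optimal order $d$, and the condition $N=\Omega(d)$ is removed.
- We show that the limit is batch gradient descent, which has strictly smaller loss than the online solution. We also prove that small nonzero gate weights converge to zero.
- We find the exact asymptotics of the timestep and the loss. They depend neither on the hidden dimension nor on the learning rate of the gate.

## 2 Related Work

**In-Context Learning.** Von Oswald et al. (2023) showed that linear attention can implement a gradient step. Ahn et al. (2023) and Mahankali et al. (2024) proved this optimal for one layer, and Zhang et al. (2024) proved that gradient flow finds it. Zucchet et al. (2023) observed experimentally that gated recurrent networks learn the same algorithm. Y. Li et al. (2024, 2025) related H3 and gated linear attention to sample-weighted gradient descent and studied the resulting risk. Thus the limiting predictor in our theorem is known. Our contribution is the proof that training a Mamba gate reaches it, and the rate.

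**Theoretical Understanding of SSMs.** The closest work is Jiang et al. (2025), whose model and data we adopt. Gates have been analyzed in training for classification (H. Li et al., 2025; Shandirasegaran et al., 2026). Oh et al. (2025) study a single gradient step on a Mamba layer for low-dimensional nonlinear targets. Tong et al. (2026) train an input-independent decay and a readout on a retrieval task, with identity projections. Qin et al. (2026) study forgetting factors for drifting regression tasks. We know of no earlier convergence theorem for in-context regression in which the input-dependent gate and both projections are trained together.

**Factored Linear Models.** Gradient flow conserves the imbalance between two matrix factors (Du et al., 2018), and a spectral gap in the imbalance gives linear convergence (Min et al., 2021). Discrete versions control its drift (Nguegnang et al., 2021; Xu et al., 2023; Zhang and Peyré, 2026). Our reduction in width uses this known idea. These results concern a fixed loss with a finite minimizer, so they do not cover a trained gate. Our rate proof adapts the Łojasiewicz path-length argument (Absil et al., 2005) to an unbounded trajectory.

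## 3 Problem Setup

**Data Model.** The vectors $w,x_1,\dots,x_N,x_q$ are independent $\mathcal N(0,I_d)$. The labels are $y_i=w^\top x_i$ and $y_q=w^\top x_q$. The tokens are $e_i=(x_i^\top,y_i)^\top$ for $i\le N$, followed by $e_{N+1}=(x_q^\top,0)^\top$.

**Mamba Model.** We use one S6 layer. Only the label channel affects the prediction. Its state $h_l\in\mathbb R^{d_h}$ starts at $h_0=0$ and follows
$$h_l=\bar A_lh_{l-1}+\bar B_l\,e_l^{(d+1)},\qquad \bar A_l=\exp(\Delta_lA),\qquad \bar B_l=A^{-1}(\bar A_l-I)B_l,$$
with selection rules
$$B_l=W_Be_l+b_B,\qquad C_l=W_Ce_l+b_C,\qquad \Delta_l=\mathrm{softplus}(w_\Delta^\top e_l+b_\Delta).$$

**Linear Regression Prediction.** The output is $\hat y_q=C_{N+1}^\top h_{N+1}$.

**Training Algorithm.** We run gradient descent on $\mathcal L(\theta)=\frac12\mathbb E(\hat y_q-y_q)^2$, updating all of $\theta=(W_B,W_C,b_B,b_C,w_\Delta,b_\Delta)$ simultaneously. The *projections* $W_B,W_C,b_B,b_C$ have learning rate $\eta$. The *gate* $(w_\Delta,b_\Delta)$ has learning rate $\eta_\Delta$. The two rates may be equal.

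## 4 Main Results

Fix $\delta\in(0,1)$ and put $n=Nd_h/\delta$ and $\kappa=\eta_\Delta/\eta$. Let $\gamma=d_h/2$ if $d_h\ge64(d+\ln(4/\delta))$, and $\gamma=\delta^2/(100d)$ otherwise. Below, $c$ is a sufficiently small and $p$ a sufficiently large absolute constant.

**Assumption 4.1.**

1. $A=-I_{d_h}$.
2. $W_B(0),W_C(0)$ have independent $\mathcal N(0,1)$ entries, and $b_B(0)=b_C(0)=0$.
3. $d\ge1$, $N\ge2$ and $d_h\ge\max\{2d+1,\ln(4/\delta)\}$.
4. $0<\eta\le c\gamma/\big(d^2d_h(d_h+d^2)\big)$.
5. $0<\eta_\Delta\le\min\{\eta,n^{-p}\}$.

Conditions (1) and (2) are those of Jiang et al. (2025). In their regime $d_h=\widetilde\Omega(d^2)$, condition (4) becomes their $\eta=O(d^{-2}d_h^{-1})$. Condition (5) replaces the frozen gate.

Let $C$ consist of the first $d$ columns of $W_C$, and define
$$\mathcal L_\star=\frac{d(d+1)}{2(N+d+1)},\qquad \bar\Delta_t=\left(\frac{2(N+d+1)}{(d+1)N(N^2-1)\,\eta t}\right)^{1/3}.$$

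**Theorem 4.1.** *Under Assumption 4.1, the following holds with probability at least $1-\delta$. For every $b_\Delta(0)\in\mathbb R$ there is $\rho>0$ such that, whenever $\|w_\Delta(0)\|\le\rho$, as $t\to\infty$:*

*(a) Projected hidden state: for every prompt and every $l\le N$,*
$$C^\top h_l\to\frac1{N+d+1}\sum_{i=1}^ly_ix_i.$$

*(b) Prediction for target: with an error of order $t^{-1/3}$ in $L^2$,*
$$\hat y_q\to\frac1{N+d+1}\,x_q^\top\sum_{i=1}^Ny_ix_i.$$

*(c) Population loss: $\mathcal L(\theta(t))$ decreases to $\mathcal L_\star$, and*
$$\mathcal L(\theta(t))-\mathcal L_\star\sim\frac{d(d+1)N(N^2-1)}{24(N+d+1)^2}\,\bar\Delta_t^{\,2}.$$

*(d) Gate: $\mathrm{softplus}(b_\Delta(t))\sim\bar\Delta_t$ and $\|w_\Delta(t)\|=O(t^{-1/3})$.*

The radius $\rho$ may depend on the dimensions, the learning rates and the other initial parameters. It always admits the initialization of Jiang et al., which has $w_\Delta(0)=0$. For a slower gate, both the radius and the training time are polynomial.

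**Theorem 4.2.** *Suppose also that $\kappa\le n^{-p}$ and $-\ln(2N)\le b_\Delta(0)\le-\frac12$. On the same event, Theorem 4.1 holds with $\rho=\kappa^2$, and*
$$\mathcal L(\theta(t))-\mathcal L_\star\le n^p(\eta_\Delta t)^{-2/3}\qquad\text{for all }t\ge1.$$
*At time $\lceil1/(\eta\sqrt\kappa)\rceil$, the prediction is within $\kappa^{1/4}$ in $L^2$ of the best prediction with the gate frozen at $(0,b_\Delta(0))$.*

This range of biases contains the value $\ln(2^{1/N}-1)$ used by Jiang et al.

**Update of Hidden State.** With the frozen gate, the projected state is multiplied by $2^{-1/N}$ at every token. By (a) and (d), training drives this factor to one, and the state becomes a plain running sum.

**Prediction Outcome.** The limit in (b) is one gradient step from zero on $\frac12\sum_i(y_i-\hat w^\top x_i)^2$, with step size $1/(N+d+1)$. This is the predictor of optimal linear attention. The difference in mechanism found by Jiang et al. therefore comes from freezing the gate. By Theorem 4.2, a layer with a slow gate first approaches their solution and then leaves it.

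**Compare with the Frozen Gate.**

| | Jiang et al. (2025) | This paper |
|---|---|---|
| Gate | frozen | trained |
| Hidden dimension | $\widetilde\Omega(d^2)$ | $\max\{2d+1,\ln(4/\delta)\}$ |
| Prompt length | $\Omega(d)$ | at least $2$ |
| Limit | online gradient descent | batch gradient descent |
| Limiting loss | above $\mathcal L_\star$, at most $\frac{3d(d+1)}{2N}$ | exactly $\mathcal L_\star$ |
| Approach to the limit | exponential | $\Theta(t^{-2/3})$ |

Appendix D shows that linear width is necessary. It also recovers their exponential rate, for a frozen gate, under our weaker conditions.

## 5 Proof Sketch

This section fixes notation and states four lemmas, which are proved in the appendix.

We write $\|\cdot\|$ for the Euclidean, Frobenius or $L^2$ norm, and $\|\cdot\|_{\rm op},\|\cdot\|_*$ for the operator and nuclear norms. The symbol $K$ denotes a power of $n$ with an absolute exponent, which may grow from one occurrence to the next. It does not depend on $t$, the learning rates, the initial gate or $p$. The constant $p$ is chosen last. All statements about training hold on the event of Lemma A.1.

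**Linear Recurrence.** Let $\sigma$ be the logistic function, and put
$$s=b_\Delta,\qquad g=\sigma(s),\qquad \alpha=1-g,\qquad \zeta_l=w_\Delta^\top e_l,\qquad g_l=\sigma(s+\zeta_l).$$
Since $A=-I$, the recurrence takes the gated form noted by Gu and Dao (2024):
$$h_l=(1-g_l)h_{l-1}+g_l\,e_l^{(d+1)}B_l.\tag{1}$$

**Prediction Output.** The last column of $W_C$ never affects $\hat y_q$. Put $U=[C\ \ b_C]$ and $W=[W_B\ \ b_B]$, and define
$$k=\alpha(1-\alpha^N),\qquad \pi_i=\frac{\alpha^{N-i}}{\sum_{j=0}^{N-1}\alpha^j},\qquad M=kU^\top W.$$
Unrolling (1), with $g_l=ge^{\zeta_l}/(\alpha+ge^{\zeta_l})$, gives
$$\hat y_q=\Phi_{g,w_\Delta}M:=\sum_{i=1}^Np_i\,y_i\,(x_q^\top,1)\,M\,(e_i^\top,1)^\top,\qquad p_i=\frac{\pi_ie^{\zeta_i}}{\prod_{j=i}^{N+1}(\alpha+ge^{\zeta_j})}.\tag{2}$$
Thus $\mathcal L=\ell(M,g,w_\Delta):=\frac12\|\Phi_{g,w_\Delta}M-y_q\|^2$. This function extends smoothly to $g=0$ and $g=1$. We abbreviate $\Phi_g=\Phi_{g,0}$.

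Split the rows of $M$ into sizes $(d,1)$ and its columns into sizes $(d,1,1)$. Call the blocks $M_{13},M_{21},M_{22}$ *odd*. Put
$$Q=\sum_i\pi_i^2,\qquad m_g=\frac1{1+(d+1)Q},\qquad V(g)=\frac d2(1-m_g).$$
Let $M_g$ have upper left block $m_gI_d$ and all other blocks zero. Lemma A.2 shows that
$$\ell(M,g,0)=V(g)+\tfrac12\|\Phi_g(M-M_g)\|^2.\tag{3}$$
Write $m_\star,M_\star$ for the values at $g=0$. Then $m_\star=N/(N+d+1)$ and $V(0)=\mathcal L_\star$. Our goal is to show that
$$\xi=(M-M_\star,\ g,\ w_\Delta)\to0.$$

**Technical Challenges.** Three questions arise. (1) Symmetry makes $w_\Delta=0$ stationary, but why is it stable? (2) The projection gradients carry the factor $k$, so why can the gate not shut training down early? (3) How fast is convergence when the limit requires $\|U^\top W\|\to\infty$?

### 5.1 Gate Curvature

An input-dependent gate changes how each token is written and how it erases earlier tokens. We compute both effects to second order. For $g\le\frac12$, their total cost is nonnegative.

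**Lemma 5.1 (Curvature).** *Let $g\le\frac12$, let $M$ be supported on $M_{11},M_{12}$, and put $\varepsilon=\|\Phi_g(M-M_g)\|$. Let $Z$ be supported on the odd blocks, and let $\Phi'$ be the derivative of $\Phi_{g,\tau w_\Delta}$ at $\tau=0$. Then*
$$\frac{d^2}{d\tau^2}\Big|_{0}\ell(M+\tau Z,g,\tau w_\Delta)\ge\tfrac12\|\Phi_gZ+\Phi'M\|^2+\big(2dm_g^2Q\alpha(1-2g)-K(\varepsilon+\varepsilon^2)\big)\|w_\Delta\|^2.$$

### 5.2 Gate–Projection Balance

Define the imbalance $D=UU^\top-WW^\top$, the norm $\nu=\|(U,W)\|$, and
$$G=\|\nabla_{U,W}\mathcal L\|,\qquad G_\Delta=\|\nabla_{w_\Delta,s}\mathcal L\|,\qquad \Gamma=\eta G^2+\eta_\Delta G_\Delta^2.$$
A subscript $t$ or $T$ denotes training time. Call $\theta$ *regular* if $\|w_\Delta\|\le\rho_0/2$ and the last column of $M$ has norm at most $1$. Here $\rho_0=1/K$ comes from Lemma A.2.

**Lemma 5.2 (Stability).** *If $\theta(0),\dots,\theta(t)$ are regular, then $\mathcal L_{t+1}\le\mathcal L_t-\Gamma_t/2$, and step $t$ moves the gate by at most $K\eta_\Delta\le\frac12$. At all times up to $t+1$,*
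$$\|M\|\le K,\qquad \|D\|_{\rm op}=O(d_h),\qquad \lambda_d(D)\ge\gamma/2,\qquad \nu^2\le K/k,$$
*where $\lambda_d$ is the $d$-th largest eigenvalue.*

Both $s$ and $U$ rescale the output, and this yields an approximate conservation law (Lemma A.3). It prevents $s\to+\infty$ and forces $\sum_tk_t^2=\infty$, so the projections never stop learning.

**Lemma 5.3 (Entry).** *Fix a radius $r=1/K$.*

*(i) If $w_\Delta(0)=0$, then $w_\Delta,b_B,b_C$ remain zero and $\liminf_t\|\xi_t\|=0$.*

*(ii) Under the hypotheses of Theorem 4.2, let $\|w_\Delta(0)\|\le\kappa^2$. There is $T\le K/\eta_\Delta$ such that $\theta(0),\dots,\theta(T)$ are regular, $\|\xi_T\|<r$ and $\nu_T\le K$. At time $\lceil1/(\eta\sqrt\kappa)\rceil$, we have $\|\hat y_q-\Phi_{g(0)}M_{g(0)}\|\le K\sqrt\kappa$.*

### 5.3 Convergence at Infinity

Put $R=\mathcal L-\mathcal L_\star$. Near $\xi=0$, each step either reduces the loss by an amount of order at least $R^{5/2}$, or contributes to a total growth of $\nu$ by only a bounded factor. Combining the two cases gives the rate. The conservation law then gives its constant.

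**Lemma 5.4 (Convergence).** *There is $r=1/K$ with the following property. If $\theta(0),\dots,\theta(T)$ are regular and $\|\xi_T\|<r$, then all later iterates are regular, and for $t>T$,*
$$\frac{\|\xi_t\|^2}K\le R_t\le\left(\frac{K\nu_T^2}{\eta_\Delta(t-T)}\right)^{2/3}.$$
*Moreover, $g_t\sim\bar\Delta_t$ and $R_t\sim\frac12V''(0)g_t^2$.*

## 6 Numerical Comparison

We ran no simulations. The table evaluates the closed forms at $d=10$. Its last two rows agree with the values that Jiang et al. report for Mamba and for linear attention.

| $N$ | 10 | 20 | 40 | 80 |
|---|---|---|---|---|
| Bound $3d(d+1)/(2N)$ | 16.5 | 8.25 | 4.125 | 2.0625 |
| Frozen-gate limit | 2.6671 | 1.8189 | 1.1117 | 0.6254 |
| Trained-gate limit | 2.6190 | 1.7742 | 1.0784 | 0.6044 |

Their gate has $NQ=3N\tanh\frac{\ln2}{2N}\in(1,1.04)$. The gain over their exact limit is therefore below four percent, and it closes the whole gap to linear attention.

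## 7 Conclusion

When its gate is trained, a one-layer Mamba model converges to batch gradient descent on in-context linear regression. Linear hidden dimension suffices, the timestep decays as $t^{-1/3}$, and the excess loss decays as $t^{-2/3}$.

**Limitations and Social Impact.** We keep $A=-I$, one layer, isotropic data and the population loss. The initial gate weights must be small, and the admissible radius is explicit only for a slow gate. We do not claim that $\mathcal L_\star$ is optimal among gates with large weights. The work is theoretical, and we foresee no direct social impact.

# Appendix

## A Basic Calculations

### A.1 Initialization

Put $\Lambda=d_h+d^2$, and let $\Pi$ be the orthogonal projection onto the column space of $C(0)$.

**Lemma A.1.** *With probability at least $1-\delta$,*
$$\|U(0)\|_{\rm op}^2+\|W(0)\|_{\rm op}^2=O(d_h),\qquad \|\Pi W(0)\|^2=O(\Lambda),\qquad \lambda_d(D(0))\ge\gamma.$$

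*Proof.* We use two facts about a standard Gaussian $a\times b$ matrix with $a\ge b$.

- Each of the events $\sigma_{\max}>\sqrt a+\sqrt b+\tau$ and $\sigma_{\min}<\sqrt a-\sqrt b-\tau$ has probability at most $e^{-\tau^2/2}$ (Davidson and Szarek, 2001).
- If $a=b$, then $\Pr(\sigma_{\min}\le x)\le2.35x\sqrt b$ (Sankar et al., 2006).

Take $\tau^2=2\ln(4/\delta)\le2d_h$. Apply the upper bound to $C(0)$, to $W_B(0)$, and to the vector of the $d(d+1)$ Gaussian coordinates of $\Pi W_B(0)$. This gives the first two claims, with failure probability at most $3\delta/4$.

Project $C(0)$ onto the orthogonal complement of the columns of $W_B(0)$. In an orthonormal basis, the result is a standard Gaussian $(d_h-d-1)\times d$ matrix. It has $\sigma_{\min}^2\ge\gamma$ except with probability $\delta/4$. For $\gamma=d_h/2$ this follows from the first fact. Otherwise apply the second fact to a square submatrix. For $x$ in the $d$-dimensional range of the projected matrix, $x^\top D(0)x=\|C(0)^\top x\|^2\ge\gamma\|x\|^2$. ∎

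### A.2 Output and Loss

**Lemma A.2.** *There is $\rho_0=1/K$ such that, for $g\in[0,1]$ and $\|w_\Delta\|\le\rho_0$, the operator $\Phi_{g,w_\Delta}$ is $C^3$ in $(g,w_\Delta)$, with derivatives bounded by $K$. Moreover,*
$$\|\Phi_gM\|^2=\operatorname{tr}(M\Sigma_gM^\top),\qquad \langle\Phi_gM,y_q\rangle=\operatorname{tr}M_{11},$$
$$\Sigma_g=\operatorname{diag}\big((1+(d+1)Q)I_d,\ d(d+2)(1+2Q),\ dQ\big),$$
*and $\frac12\|\Phi_gM\|\le\|\Phi_{g,w_\Delta}M\|\le2\|\Phi_gM\|$. In particular, (3) holds and*
$$\|M\|/(2\sqrt N)\le\|\Phi_{g,w_\Delta}M\|\le O(d)\|M\|.$$

*Proof.* Let $\mathcal Z=1+\|w\|^2+\|x_q\|^2+\sum_i\|x_i\|^2$, so that $\|e_j\|\le\mathcal Z$. We have $\alpha+ge^\zeta\ge e^{-|\zeta|}$, and the denominator of $\pi_i$ is at least $1$. Hence all derivatives of $p_i$ of order at most four are bounded by $K\mathcal Z^4\exp(O(N)\|w_\Delta\|\mathcal Z)$. The remaining factor in each term of (2) is $O(\mathcal Z^3)\|M\|$.

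The variable $\mathcal Z-1$ is chi-square with $(N+2)d$ degrees of freedom. So the product of these bounds has $L^2$ norm at most $K\|M\|$ when $\|w_\Delta\|\le1/K$. Dominated convergence proves smoothness.

For $w_\Delta=0$ and $i\ne j$,
$$\mathbb E[y_iy_jx_ix_j^\top]=I,\qquad \mathbb E[y_i^2x_ix_i^\top]=(d+2)I,\qquad \mathbb E[y_ix_iw^\top]=I,$$
$$\mathbb E[y_i^2y_j^2]=\mathbb E\|w\|^4=d(d+2),\qquad \mathbb Ey_i^4=3d(d+2),\qquad \mathbb E[y_iy_j]=0,\qquad \mathbb Ey_i^2=d.$$
Cross terms between different column blocks are odd in $w$ or in $(x_1,\dots,x_N)$, and so vanish. This proves the two formulas. Since $Q\in[1/N,1]$ and $\|\Phi_{g,w_\Delta}-\Phi_g\|_{\rm op}\le K\|w_\Delta\|$, the comparison follows after decreasing $\rho_0$. ∎

Jiang et al. use $d^2$ for $\mathbb E[y_i^2y_j^2]$. The correction does not affect their limiting predictor.

**Symmetry.** Negating all inputs, with $w$ fixed, preserves the data distribution. By (2), $\ell$ is therefore unchanged when $w_\Delta$ and the odd blocks are negated together. Equivalently, $\mathcal L$ is even in
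$$z=(w_\Delta,b_B,b_C).$$

**The cost of forgetting.** Put $\Delta=-\ln\alpha$. Differentiating $\pi_i\propto e^{-\Delta(N-i)}$ gives
$$\alpha Q'(g)=-2\sum_i\pi_i(N-i)(\pi_i-Q)=\sum_{i,j}\pi_i\pi_j(\pi_i-\pi_j)(i-j).\tag{4}$$
All terms of the last sum are nonnegative, and the pair $\{N-1,N\}$ contributes $2\alpha g\pi_N^3$. Also,
$$Q=\frac{\tanh(\Delta/2)}{\tanh(N\Delta/2)}=\frac1N+\frac{N^2-1}{12N}\Delta^2+O(\Delta^4)\qquad(\Delta\to0).$$
Using $V'=\frac12d(d+1)m_g^2Q'$, we obtain
$$\frac gK\le Q'(g),\,V'(g)\le Kg,\qquad V''(0)=\frac{d(d+1)N(N^2-1)}{12(N+d+1)^2}.\tag{5}$$
In particular, $V(g)>\mathcal L_\star$ for every $g>0$.

### A.3 Training Dynamics

Let
$$\psi(s)=\frac{d\ln k}{ds}=-g+\frac{N\alpha^N}{\sum_{j<N}\alpha^j}.$$
Then $|\psi|\le1$, $|\psi'|\le K$, and $\psi\to\mp1$ as $s\to\pm\infty$. The chain rule gives
$$\nabla_U\mathcal L=kW(\nabla_M\ell)^\top,\qquad \nabla_W\mathcal L=kU\nabla_M\ell,\qquad \partial_s\mathcal L=\psi X+Y,\tag{6}$$
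where
$$X=\langle\nabla_M\ell,M\rangle=\langle\nabla_U\mathcal L,U\rangle=\langle\hat y_q-y_q,\hat y_q\rangle,\qquad Y=g\alpha\,\partial_g\ell.$$
The terms linear in $\eta$ cancel in the update of $D$, so
$$\|D(t+1)-D(t)\|_*\le\eta^2G_t^2\le\eta\Gamma_t.\tag{7}$$
For a unit vector $x$, we have $(Ux)^\top D(Ux)\ge\|Ux\|^4-\|M^\top x\|^2/k^2$. Solving the resulting quadratic inequality, and arguing likewise for $W$, gives
$$\|Ux\|^2\le\|D\|_{\rm op}+\|M^\top x\|/k,\qquad \|W\|_{\rm op}^2\le\|D\|_{\rm op}+\|M\|/k.\tag{8}$$

Choose $\bar s>|s_0|$ such that $|\psi|\ge\frac12$ for $|s|\ge\bar s$. On these two half-lines define $\Psi$ by $\Psi'=-1/\psi$ and $\Psi(\pm\bar s)=0$. Then $|s|-\bar s\le\Psi(s)\le2|s|$.

**Lemma A.3 (Balance).** *Let $J=\|U\|^2/(2\eta)+\Psi(s)/\eta_\Delta$. If $s_t$ and $s_{t+1}$ lie on the same half-line, then*
$$J_{t+1}-J_t=Y_t/\psi(s_t)+O(K\Gamma_t).$$

*Proof.* The first summand changes by $-X+\frac\eta2\|\nabla_U\mathcal L\|^2$. Since $|\Psi''|\le K$, the second changes by $(\psi X+Y)/\psi+O(K\eta_\Delta G_\Delta^2)$. The two $X$ terms cancel. ∎

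## B Proof of Theorems 4.1 and 4.2

Work on the event of Lemma A.1, and take $r$ from Lemma 5.4.

For $w_\Delta(0)=0$, Lemma 5.3(i) gives a time $T$ with $\|\xi_T\|<r$. All iterates lie in the interior of the regular set. The first $T$ steps depend continuously on $w_\Delta(0)$. Hence there is $\rho>0$ such that Lemma 5.4 applies whenever $\|w_\Delta(0)\|\le\rho$.

That lemma gives $\|\xi_t\|=O(t^{-1/3})$. Together with (5) and Lemma 5.2, it proves (c) and (d). Part (b) follows from $\|\hat y_q-\Phi_0M_\star\|\le K\|\xi\|$. For (a), multiply (1) by $C^\top$:
$$C^\top h_l=(1-g_l)C^\top h_{l-1}+\frac{g_l}k\,y_l\,(M_{11}x_l+M_{12}y_l+M_{13}).$$
For a fixed prompt, $g_l\to0$, $g_l/k\to1/N$ and $M\to M_\star$. This proves Theorem 4.1.

For Theorem 4.2, use Lemma 5.3(ii) instead. For $t\ge2T$, Lemma 5.4 gives $R_t\le K(\eta_\Delta t)^{-2/3}$. For $1\le t<2T$, the same bound holds because $R_t\le\mathcal L_0\le K$ and $\eta_\Delta t\le K$. Finally, choose $p$ large enough that $K\le n^{p/4}$, so that $K\sqrt\kappa\le\kappa^{1/4}$. ∎

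## C Complete Proof

### C.1 Proof of Lemma 5.1

Write $w_\Delta=(v^\top,u)^\top$, $m=m_g$ and $\mu=\sum_i\pi_iy_ix_i$. The optimal residual
$$f=\Phi_gM_g-y_q=x_q^\top(m\mu-w)$$
is orthogonal to the range of $\Phi_g$. It is odd in $x_q$ and even under each single flip $e_j\to-e_j$, $j\le N$. Any term with a different sign pattern is orthogonal to $f$.

Let primes denote derivatives at $\tau=0$. From (2),
$$p_i'=\pi_i\chi_i,\qquad p_i''=\pi_i\Big(\chi_i^2-g\alpha\sum_{j=i}^{N+1}\zeta_j^2\Big),\qquad \chi_i=\alpha\zeta_i-g\sum_{j=i+1}^{N+1}\zeta_j.$$

**The mixed term.** The part of $\Phi'Z$ with the sign pattern of $f$ is
$$\alpha\sum_i\pi_iy_i(x_q^\top Z_{13})(w_\Delta^\top e_i)-g\sum_i\pi_iy_i(v^\top x_q)\,[Z_{21}\ Z_{22}]e_i.$$
This lies in the range of $\Phi_g$. Hence $\langle f,\Phi'Z\rangle=0$.

**The second-order term.** In $\langle f,\Phi''M_g\rangle$, all products $\zeta_j\zeta_l$ with $j\ne l$ vanish by parity. We may therefore replace $p_i''$ by
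$$\pi_i(1-2g)\Big(\alpha\zeta_i^2-g\sum_{j=i+1}^{N+1}\zeta_j^2\Big).$$
The terms with $j=N+1$ sum to zero, since $\mathbb E[(m\mu-w)\mu^\top]=0$. Thus
$$\langle f,\Phi''M_g\rangle=m(1-2g)\,\mathbb E\mathcal S,\qquad \mathcal S=\alpha\sum_i\pi_ia_{ii}-g\sum_{i<j\le N}\pi_ia_{ij},\tag{9}$$
where $a_{ij}=\mathbb E[\zeta_j^2y_ix_i^\top(m\mu-w)\mid w]$.

Given $w$, we have $\zeta_j=\omega^\top x_j$ with $\omega=v+uw$. Put $a=\|\omega\|^2\|w\|^2$ and $b=(\omega^\top w)^2$. For a single token, the conditional Gaussian moments are
$$\mathbb E[\zeta^2y^2]=a+2b,\qquad \mathbb E[\zeta^2y^2\|x\|^2]=(d+4)(a+2b),\qquad \mathbb E[y^2\|x\|^2]=(d+2)\|w\|^2.$$
Expanding $\mu$ and using $1-m=m(d+1)Q$ gives, for $j\neq i$,
$$a_{ii}=m(a+2b)\big((d+3)\pi_i-(d+1)Q\big),\qquad a_{ij}=m\big((d+1)(\pi_i-Q)a+2\pi_jb\big).$$
Therefore
$$\frac{\mathcal S}m=2\alpha Q(a+2b)-g(d+1)a\sum_i\pi_i(N-i)(\pi_i-Q)-2bg\sum_{i<j}\pi_i\pi_j.$$
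The middle sum is nonpositive by (4). Also, $g\sum_{i<j}\pi_i\le\alpha\pi_j$ for each $j$, by summing a geometric series. Hence $\mathcal S\ge2m\alpha Q(a+b)$. Since $\mathbb Ea=d\|v\|^2+d(d+2)u^2$, we obtain, for every $g\in[0,1]$,
$$\mathbb E\mathcal S\ge2dm\alpha Q\|w_\Delta\|^2.\tag{10}$$

**General $M$.** With $F=\Phi_gZ+\Phi'M$, the second derivative in the lemma equals
$$\|F\|^2+\langle f+\Phi_g(M-M_g),\ \Phi''M+2\Phi'Z\rangle.$$
Lemma A.2 gives $\|M-M_g\|\le K\varepsilon$ and $\|Z\|\le K(\|F\|+(1+\varepsilon)\|w_\Delta\|)$. The inner product thus differs from $\langle f,\Phi''M_g\rangle$ by at most
$$K(\varepsilon+\varepsilon^2)\|w_\Delta\|^2+K\varepsilon\|w_\Delta\|\|F\|.$$
Young's inequality, (9) and (10) finish the proof. ∎

### C.2 Proof of Lemma 5.2

By Lemma A.1, $\|M(0)\|\le\|U(0)\|_{\rm op}\|\Pi W(0)\|=O(\sqrt{d_h\Lambda})$. So $\mathcal L_0=O(d^2d_h\Lambda)$, and Assumption 4.1(4) gives
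$$2\eta\mathcal L_0\le\gamma/2,\qquad \eta d^2\Lambda\le c.$$

We use induction. Suppose the descent inequality holds before time $t$. Then $\mathcal L_t\le\mathcal L_0$, so $\|M(t)\|\le K$. Summing (7) gives $\|D(t)-D(0)\|_*\le\gamma/2$. With (8), this proves the four bounds at time $t$. It remains to prove descent at step $t$, after which the same reasoning applies at time $t+1$.

**A sharper norm bound.** We claim that at time $t$,
$$k^2(\|U\|_{\rm op}^2+\|W\|_{\rm op}^2)=O(\Lambda).\tag{11}$$

If $\mathcal L_t\le d/2$, then $\|\hat y_q\|\le2\sqrt d$. The first $d+1$ diagonal entries of $\Sigma_g$ are at least $1$, and regularity bounds the last column of $M$. So $\|M\|=O(\sqrt d)$, and (8) proves (11).

Otherwise $\|\hat y_q-y_q\|\ge\|y_q\|$ at all earlier times, and hence $X\ge0$ at those times. Summing the updates of $\|U\|^2$ gives $\|U(t)\|^2\le\|U(0)\|^2+\gamma/2$. Since $UU^\top\succeq D$, Ky Fan's inequality yields
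$$\|U\|_{\rm op}^2\le\|U\|^2-\sum_{i=2}^d\lambda_i(D)\le\|U\|^2-\operatorname{tr}(\Pi D)+\|D\|_{\rm op}.$$
Here $\operatorname{tr}(\Pi D(t))\ge\|U(0)\|^2-\|\Pi W(0)\|^2-\gamma/2$. So $\|U\|_{\rm op}^2=O(\Lambda)$, and $WW^\top=UU^\top-D$ gives (11).

**Descent.** By (6) and (11), the projections move by at most
$$\eta\cdot O(\sqrt\Lambda)\cdot O(d\sqrt{\mathcal L_0})=O(\sqrt{d_h}).$$
The gate moves by at most $K\eta_\Delta\le\frac12\min\{\rho_0,1\}$. Since $|\psi|\le1$, bound (11) persists along the segment between the two iterates.

Along this segment, moving the projections changes $M$ by $O(\sqrt{d_h\Lambda})$. Moving the gate then changes the prediction by at most $K\eta_\Delta$. So the residual has norm $O(d\sqrt{d_h\Lambda})$ throughout.

The second derivative in a projection direction $(\dot U,\dot W)$ is
$$k^2\|\Phi(\dot U^\top W+U^\top\dot W)\|^2+2k\langle\hat y_q-y_q,\Phi(\dot U^\top\dot W)\rangle.$$
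This block of the Hessian therefore has norm $O(d^2\Lambda)$. Every other block has norm at most $K$. Let $\mathsf E$ be the diagonal matrix of learning rates. Along the segment,
$$\|\mathsf E^{1/2}\nabla^2\mathcal L\,\mathsf E^{1/2}\|_{\rm op}\le O(\eta d^2\Lambda)+K\sqrt{\eta_\Delta}\le1.\tag{12}$$
Taylor's theorem gives $\mathcal L_{t+1}\le\mathcal L_t-\Gamma_t/2$. ∎

### C.3 Proof of Lemma 5.3

**Part (i).** By symmetry, $z$ remains zero. So all iterates are regular, and $\sum_t\Gamma_t<\infty$. Only the blocks $M_{11},M_{12}$ can be nonzero. Lemma A.2 and (5) give
$$0\le Y=\tfrac12g\alpha Q'(g)\big((d+1)\|M_{11}\|^2+2d(d+2)\|M_{12}\|^2\big)\le Kg^2.\tag{13}$$
Moreover, $\nabla_M\ell=(M-M_g)\Sigma_g$ has zero last row, and $\sigma_{\min}(C)^2\ge\lambda_d(D)\ge\gamma/2$. Hence
$$G^2\ge\tfrac12\gamma k^2\|\nabla_M\ell\|^2.\tag{14}$$

*The bias is bounded above.* Every excursion into $[\bar s,\infty)$ starts in $[\bar s,\bar s+1]$. There $k$ is bounded below, so $J$ is bounded by a constant common to all excursions. During the excursion $Y/\psi\le0$. By Lemma A.3, $J$ increases by at most $K\sum_t\Gamma_t$. Since $J\ge(s-\bar s)/\eta_\Delta$, we conclude that $\sup_ts_t<\infty$. Thus $\alpha_t$ is bounded away from zero.

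*The projections keep learning.* Suppose that $\sum_tg_t^2<\infty$. Then $s_t\to-\infty$, and so $J_t\to\infty$. But (13) and Lemma A.3 show that $J_t$ is bounded, a contradiction. Since $k\ge\alpha g$, we get $\sum_tk_t^2=\infty$.

*A convergent subsequence.* There is consequently a subsequence on which $\Gamma_t/k_t^2\to0$. On it, $\partial_s\mathcal L\to0$, and $\nabla_M\ell\to0$ by (14). Hence $M-M_g\to0$, $X\to0$ and $Y\to0$. As $m_g\ge1/(d+2)$, equations (13) and (5) force $g\to0$. Thus $\xi\to0$ on the subsequence.

**Part (ii).** Choose $s_-\le s_0-1$, with $|s_-|=O(\ln n)$, such that $\|M_g-M_\star\|+g\le r/2$ whenever $g\le\sigma(s_-)$. Put
$$\tilde z=(w_\Delta,\sqrt\kappa\,b_B,\sqrt\kappa\,b_C).$$
Let $T$ be the first time at which $s_t\notin(s_-,0]$ or $\|\tilde z_t\|>2\kappa^2$.

For $t<T$, we have $k_t\ge1/K$ and $\|z_t\|\le2\kappa^{3/2}\le\kappa$. Induction with Lemma 5.2 gives $\nu_t\le K$. The last column $kU^\top b_B$ of $M$ then has norm at most $K\kappa$, so these iterates are regular. Near them, all derivatives of $\mathcal L$ of order at most three are bounded by $K$.

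Let $\bar\theta_t$ be $\theta(t)$ with $z$ set to zero. Let $\varepsilon_t\le K$ be its error in the sense of Lemma 5.1.

*The projections track the gate.* Put $E_t=\mathcal L_t-V(g_t)$. By (3), $E_t=\varepsilon_t^2/2+O(K\kappa)$. We also have $\sigma_{\min}(C)^2\ge\lambda_d(D)-\|b_C\|^2\ge\gamma/4$. Applying the argument for (14) at $\bar\theta_t$ gives $G_t\ge\varepsilon_t/K-K\kappa$. Hence $G_t^2/2\ge E_t/K_1-K\kappa$ for a fixed $K_1\le K$.

One step changes $V(g)$ by at most $K\eta\kappa$. So descent gives
$$E_{t+1}\le(1-\eta/K_1)E_t+K\eta\kappa.$$
It follows that $E_t\le Ke^{-\eta t/K}+K\kappa$ for $t\le T$. Therefore, for $t<T$,
$$\varepsilon_t\le K(e^{-\eta t/K}+\sqrt\kappa),\qquad \eta_\Delta\sum_{\tau\le t}\varepsilon_\tau\le K\kappa+K\sqrt\kappa\,\eta_\Delta(t+1).\tag{15}$$

*The bias decreases.* By (3) and (5),
$$\partial_s\mathcal L\ge g\alpha V'(g)-K(\varepsilon_t+\kappa)\ge1/K-K(\varepsilon_t+\kappa).$$
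Summing with (15), and taking $p$ large, gives $s_t\le s_0+K\kappa-\eta_\Delta t/K$ for $t\le T$. Hence $T\le K/\eta_\Delta$ and $s_T<0$.

*The gate weights stay small.* Let $H_t=\nabla_z^2\mathcal L(\bar\theta_t)$. By symmetry, $\nabla_z\mathcal L=H_tz_t+O(K\|z_t\|^2)$.

Replacing $z$ by $\tau z$ scales the odd blocks by $\tau$ and $M_{23}$ by $\tau^2$. The latter does not contribute to $H_t$, because $\nabla_M\ell$ has zero last row at $\bar\theta_t$. So Lemma 5.1 gives $z^\top H_tz\ge-K\varepsilon_t\|w_\Delta\|^2$ for every $z$.

Write $z=S\tilde z$ with $S=\operatorname{diag}(I,\kappa^{-1/2}I)$. The update becomes
$$\tilde z_{t+1}=(I-\eta_\Delta SH_tS)\tilde z_t+O(K\eta_\Delta\kappa^{-3/2}\|\tilde z_t\|^2).$$
The eigenvalues of $\eta_\Delta SH_tS$ are at least $-K\eta_\Delta\varepsilon_t$. By (12), they are at most $1+K\kappa\le2$. Consequently,
$$\|\tilde z_{t+1}\|\le\big(1+K\eta_\Delta(\varepsilon_t+\sqrt\kappa)\big)\|\tilde z_t\|.$$
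Using (15) and $T\le K/\eta_\Delta$, we get $\|\tilde z_T\|\le\kappa^2e^{K\sqrt\kappa}<2\kappa^2$.

*Entry.* The only remaining way to stop is $s_T\in[s_--1,s_-]$. So $\nu_T\le K$, the iterate $\theta(T)$ is regular, and the first bound in (15) holds at $T$ too.

The bias has moved by at least $1$, so $T\ge1/(K\eta\kappa)$. Hence $\|M(T)-M_{g_T}\|\le K\sqrt\kappa$, and $\|\xi_T\|\le r/2+K\sqrt\kappa<r$.

Finally, $t=\lceil1/(\eta\sqrt\kappa)\rceil$ is smaller than $T$. At that time $\varepsilon_t$, $\|z_t\|$ and $|s_t-s_0|$ are all at most $K\sqrt\kappa$. This proves the last claim. ∎

### C.4 Proof of Lemma 5.4

**Step 1: the iterates stay near the limit.** By (3), (5) and symmetry, $\nabla\ell=0$ at $\xi=0$. Since $Q'(0)=0$, the Hessian there is block diagonal, with three blocks:

- the coordinate $g$, with entry $V''(0)$;
- the blocks $M_{11},M_{12},M_{23}$, with quadratic form $\|\Phi_0\,\cdot\,\|^2$;
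- the odd blocks together with $w_\Delta$.

For the third block, use Lemma 5.1 with $g=\varepsilon=0$, together with $\|Z\|\le K(\|\Phi_0Z+\Phi'M_\star\|+\|w_\Delta\|)$. Thus all three blocks are at least $I/K$.

Third derivatives are bounded by $K$. So there is $r_0=1/K$ such that every point with $\|\xi\|\le r_0$ is regular and satisfies
$$\|\xi\|^2/K\le R\le\langle\nabla\ell,\xi\rangle,\qquad \|\nabla\ell\|\le K\|\xi\|.\tag{16}$$
By (6) and (11), one step from such a point moves $\xi$ by at most $K\|\xi\|$.

Now take $r$ much smaller than $r_0$. If $\|\xi_t\|\le r_0$ and $R_t\le R_T$, then $\|\xi_t\|\le Kr$ by (16). So $\|\xi_{t+1}\|\le r_0$, and $R_{t+1}\le R_T$ by descent. By induction, (16) holds for all $t\ge T$.

At these times $0<R\le1$ and $g/2\le k\le Ng$. From $\|M\|\le k\nu^2$ and Lemma 5.2,
$$1\le\frac1{Kg}\le\nu^2\le\frac Kg.\tag{17}$$

**Step 2: a gradient inequality.** Let $B$ consist of the first $d$ columns of $W$, and let $P$ consist of the first $d$ rows of $M-M_\star$. Consider the direction
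$$\dot W=BM_{11}^{-1}P,\qquad \dot U=[0\ \ b_C].$$
Direct multiplication gives
$$k(U^\top\dot W+\dot U^\top W)=M-M_\star+\begin{pmatrix}0\\M_{21}M_{11}^{-1}P\end{pmatrix}.$$
The last matrix is $O(K\|\xi\|^2)$. We have $\|\dot W\|\le K\sqrt{R/g}$, and (8) gives $\|b_C\|^2\le K(1+\sqrt R/g)$. Hence
$$\langle\nabla_M\ell,M-M_\star\rangle\le KG\,(1+R^{1/4}g^{-1/2})+K\|\xi\|^3.\tag{18}$$
Insert this in (16) and absorb the cubic term:
$$R\le K\big[G(1+R^{1/4}g^{-1/2})+G_\Delta\sqrt R+|Y|\big].\tag{19}$$

There are two bounds on $Y$. By (16), $|Y|\le Kg\sqrt R$. By (6), $|Y|\le G_\Delta+\nu G$. Choose $K_2\le K$ so that, when $g\le\sqrt R/K_2$, the first bound makes the $Y$ term in (19) at most $R/2$.

If $g\le\sqrt R/K_2$, then (19) gives either $G_\Delta\ge\sqrt R/K$ or $G\ge R^{3/4}\sqrt g/K$. If $g>\sqrt R/K_2$, the second bound and (17) give
$$R\le K(G+G_\Delta)g^{-1/2}\le K(G+G_\Delta)R^{-1/4}.$$
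Thus every step satisfies at least one of
$$\text{(A)}\quad\Gamma_t\ge\eta_\Delta R_t^{5/2}/K,\qquad\qquad\text{(B)}\quad G_t\ge R_t^{3/4}/(K\nu_t).$$

**Step 3: the rate.** Recall that $\nu_{t+1}\le\nu_t+\eta G_t$ and $\Gamma_t\le2(R_t-R_{t+1})$. In case (A), convexity of $x^{-1/4}$ gives
$$\eta G_t\le\sqrt{\eta\Gamma_t}\le K\kappa^{-1/2}\Gamma_tR_t^{-5/4}\le K\kappa^{-1/2}\big(R_{t+1}^{-1/4}-R_t^{-1/4}\big).$$
In case (B), concavity of $x^{1/4}$ gives
$$\eta G_t\le\Gamma_t/G_t\le K\nu_t\big(R_t^{1/4}-R_{t+1}^{1/4}\big).$$
Both differences are nonnegative and telescope. For small enough $r=1/K$,
$$\nu_t\le e^{KR_T^{1/4}}\big(\nu_T+K\kappa^{-1/2}R_t^{-1/4}\big)\le K\nu_T\kappa^{-1/2}R_t^{-1/4}.$$
Substituting this into (B) gives $\Gamma_t\ge\eta G_t^2\ge\eta_\Delta R_t^2/(K\nu_T^2)$. In both cases, therefore,
$$R_{t+1}\le R_t-\frac{\eta_\Delta R_t^{5/2}}{K\nu_T^2}.$$
So $R_t^{-3/2}$ grows by at least $\eta_\Delta/(K\nu_T^2)$ per step. This proves the stated upper bound.

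**Step 4: the exact timestep.** From now on, implicit constants may depend on everything except $t$. By Cauchy–Schwarz, the projections travel at most $\sqrt{2\eta tR_t}=O(t^{1/6})$ between times $t$ and $2t$. Summing over dyadic intervals gives $\nu_t=O(t^{1/6})$. With (16) and (17), this yields
$$g_t\asymp\|\xi_t\|\asymp t^{-1/3}.$$

The block structure of the Hessian now gives $Y_t\sim V''(0)g_t^2$. Also,
$$(kU^\top U)^2=MM^\top+k^2U^\top DU\to M_\star M_\star^\top,$$
so $k\|U\|^2\to dm_\star$. Since $k\sim Ng$ and $\Psi(s)=O(\ln(1/g))$, we get $J_t\sim\beta/g_t$ with $\beta=dm_\star/(2\eta N)$.

Subtract the summable errors of Lemma A.3 from $J_t$. This produces a sequence $\tilde J_t=J_t+O(1)$ that tends to infinity and satisfies
$$\tilde J_{t+1}-\tilde J_t\sim V''(0)\beta^2/\tilde J_t^2.$$
Hence $\tilde J_{t+1}^3-\tilde J_t^3\to3V''(0)\beta^2$. By (5),
$$g_t^{-3}\sim\frac{3V''(0)\,t}\beta=\bar\Delta_t^{-3}.$$

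**Step 5: the exact loss.** Put $\xi'=(M-M_\star,w_\Delta)$. The block structure gives
$$R=\tfrac12V''(0)g^2+\Theta(\|\xi'\|^2)+O(\|\xi\|^3).$$
This proves $R_t\ge(1-o(1))\frac12V''(0)g_t^2$.

For the upper bound, fix $a\in(0,1)$. By descent, for large $t$ some $\tau\in[at,t]$ has $\Gamma_\tau=O(t^{-5/3})$. At this time, the Hessian bound and (18) give
$$\|\xi'\|^2\le K\langle\nabla_{\xi'}\ell,\xi'\rangle+O(\|\xi\|^3)\le O(\sqrt{\Gamma_\tau})+O(t^{-1})=o(t^{-2/3}).$$
Therefore
$$R_t\le R_\tau\le(a^{-2/3}+o(1))\,\tfrac12V''(0)g_t^2.$$
Letting $a\uparrow1$ completes the proof. ∎

## D Discussion

**Frozen Gate.** The proof of Lemma 5.2 also covers $\eta_\Delta=0$ and $w_\Delta=0$. In that case $\|\nabla_M\ell\|^2\ge2(\mathcal L-V(g))$, and (14) gives
$$\mathcal L_t-V(g)\le(1-\eta\gamma k^2/2)^t\,(\mathcal L_0-V(g)).$$
For $\alpha=2^{-1/N}$, this recovers the exponential convergence of Jiang et al. under conditions (1)–(4) of Assumption 4.1. This special case is an application of the imbalance method cited in Section 2.

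**Linear Width Is Necessary.** The prediction depends on $x_q$ only through $Cx_q$ and $w_\Delta^\top e_{N+1}$. If $d_h+1<d$, at least $d-d_h-1$ independent coordinates of the query are unseen. Hence $\mathcal L\ge(d-d_h-1)/2$ for all parameters and all $N$.

**Symmetry Does Not Imply Stability.** Equations (9) and (10) remain valid for $g>\frac12$, where the factor $1-2g$ is negative. Take $M=M_g$ and $w_\Delta=(0,u)$. Then $\chi_N=\alpha\zeta_N$ and $\pi_i\le\alpha$ for $i<N$, so $\|\Phi'M_g\|^2\le K\alpha^2u^2$. For $g\ge\frac34$, the second derivative of $\ell$ in $u$ is thus at most $K\alpha^2-\alpha/K$. This is negative for small $\alpha$. With a large frozen timestep, $w_\Delta=0$ is therefore unstable. In Theorem 4.1 the gate weights vanish because training also drives the timestep down.
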